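# Prediction Risk and Estimation Risk of Ridgeless Least Squares under Non-Anticipating Regression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regression errors are independent of a centered Gaussian design, the risk of the ridgeless least squares estimator depends on the error covariance matrix $\Omega$ only through its trace. We ask what $\Omega$ determines when each error may depend arbitrarily on current and past regressors, but not on future ones. For isotropic features, we find the exact interval of asymptotically attainable risks. It depends on $\Omega$ through two numbers: its trace and the trace of its Cholesky factor. Every point of the interval is attained by errors that are exactly $\mathcal N(0,\Omega)$ and have mean zero given the design. For anisotropic features, we bound both risks, with constants that are sharp at every peak of the risk curve. Stationary non-anticipating errors can raise a peak by a factor of at most $e^2$, and serial correlation lowers this factor by an explicit amount. Anticipating errors can raise it by an unbounded factor.

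## 1. Introduction

The minimum $\ell_2$ norm (ridgeless) interpolator is a standard model for studying double descent and benign overfitting (Bartlett et al., 2020; Hastie et al., 2022). Given observations
$$y_t=x_t^\top\beta+\varepsilon_t,\qquad t=1,\dots,n,$$
with $x_t\in\mathbb R^p$ and $p>n$, it is $\hat\beta=X^\dagger y$, where $X$ has rows $x_t^\top$. Lee and Lee (2023) studied it under a general error covariance $\Omega$, with time series and grouped data in mind. For left-spherical designs, they proved that the variance components of prediction and estimation risk equal $\operatorname{Tr}(\Omega)/n$ times their values under unit white noise. We call this the *trace formula*.

Their proof requires $\varepsilon$ to be independent of $X$. However, many sources of serial correlation also make the errors depend on the regressors. Examples are omitted lags, coefficients that drift in response to past data, and outcomes that react to published forecasts. Such dependence can be complicated, but it runs in one direction: the error at date $t$ does not react to regressors that have yet to be drawn. We call such errors *non-anticipating*.

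This dependence matters even when it is invisible in the usual moments. Take $p/n\to2$, standard normal regressors, and i.i.d. standard normal errors with $\mathbb E[\varepsilon\mid X]=0$. The trace formula predicts a variance of $1$. We will see that non-anticipating errors with these properties can produce exactly the limits in an interval, which is approximately $[0.27,\,2.65]$. This leads to two questions:

- Which features of $\Omega$ determine the possible risks under non-anticipating errors?
- How much can such errors raise the double descent peak?

Exact risk formulas with correlated observations have been derived by Atanasov et al. (2024), Moniri and Hassani (2024) and Stojnic (2024), for errors independent of the design. Tsuda and Imaizumi (2023) allow endogeneity with i.i.d. observations and give conditions for consistency. Mikusheva and Sølvsten (2023) treat underparameterized least squares with the opposite direction of dependence, from errors to later regressors.

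The closest results that cover our errors are those of Chinot and Lerasle (2020) and Chinot et al. (2022), who allow fully adversarial errors. Chinot and Lerasle bound the noise contribution to the prediction loss by an unspecified constant times $\|\varepsilon\|^2/n$. For isotropic features, their effective rank condition requires $p/n$ to exceed a large constant, so it excludes the peak. In fact, no bound for fully adversarial errors can match the order of the trace formula near the peak (Remark 4.1).

Our main contribution is to answer both questions with sharp constants. The relevant features of $\Omega$ are the average variance $\sigma^2$ and an *innovation ratio* $c\in[0,1]$. For stationary errors,
$$c^2=\lim_{n\to\infty}\frac{(\det\Omega)^{1/n}}{\operatorname{Tr}(\Omega)/n}.$$
Theorem 3.2 gives the exact range of risks for isotropic features at every aspect ratio. Theorems 3.3 and 3.4 treat general feature covariances. As the peak grows, the attainable ratios to the trace formula fill the interval $[\Phi(-c),\Phi(c)]$ for both risks, where
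$$\Phi(a):=\exp\left(\frac{2a\arccos a}{\sqrt{1-a^2}}\right),\qquad \Phi(-1):=0,\quad \Phi(1):=e^2. \tag{1}$$
Theorem 4.1 gives the exact worst case when only $\operatorname{Tr}(\Omega)$ is known.

The proofs run recursive least squares while lowering an auxiliary penalty, so that a resolvent trace stays constant. We borrow this device from the barrier method of Batson et al. (2012); see Chafaï and Tikhomirov (2018) for its use with random vectors.

Our analysis has limitations. It is asymptotic, and the regressors are Gaussian and serially independent, which rules out lagged outcomes as regressors. For anisotropic features away from a peak, we obtain bounds but not the exact range.

## 2. The Framework under Non-Anticipating Regression Errors

**Assumption 2.1.** We have $x_t=\Sigma^{1/2}z_t$ with $z_t\sim\mathcal N(0,I_p)$, and $p/n\to\gamma\in(1,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, and their empirical distribution converges to $H$.

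**Assumption 2.2.** (i) For each $n$, there is a filtration $(\mathcal F_t)_{t=0}^n$ such that $(z_t,\varepsilon_t)$ is $\mathcal F_t$-measurable and $z_t$ is independent of $\mathcal F_{t-1}$. (ii) The matrix $\Omega:=\mathbb E[\varepsilon\varepsilon^\top]$ is positive definite, and $\sup_{n,t}\mathbb E[\varepsilon_t^4]<\infty$.

Errors independent of $X$ satisfy (i), since they can be included in $\mathcal F_0$. So does any $\varepsilon_t$ that is a function of $x_1,\dots,x_t$ and of randomness independent of $X$. In optimal transport, such joint laws are called causal couplings (Lassalle, 2018).

Let $\Omega=LL^\top$, with $L$ lower triangular and $L_{tt}>0$. Thus $L_{tt}^2$ is the mean squared error of the best linear forecast of $\varepsilon_t$ from earlier errors.

**Assumption 2.3.** We have $\sup_{n,t}\Omega_{tt}<\infty$ and $\operatorname{Tr}(\Omega^2)=o(n^2)$. There are $\sigma>0$ and $c\in[0,1]$ such that, for every $\tau\in[0,1]$,
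$$\frac1n\sum_{t\le n\tau}\Omega_{tt}\to\tau\sigma^2,\qquad \frac1n\sum_{t\le n\tau}L_{tt}\to\tau c\sigma .$$

**Example 2.1 (Stationary Errors).** For stationary errors with a spectral density, the autocovariances tend to zero and $L_{tt}$ decreases to a limit. Hence Assumption 2.3 holds, with $c^2\sigma^2=\lim(\det\Omega)^{1/n}$. For AR(1) errors with coefficient $\rho$, this gives $c=\sqrt{1-\rho^2}$.

**Example 2.2 (Clustered Errors).** Suppose that mutually uncorrelated clusters of fixed size $k$ are observed one after another, with common variance and within-cluster correlation $\rho\in[0,1)$. Then Assumption 2.3 holds with
$$c=\frac1k\sum_{i=1}^k\sqrt{\frac{(1-\rho)(1+(i-1)\rho)}{1+(i-2)\rho}} .$$

In the decomposition $\hat\beta-\beta=-(I-X^\dagger X)\beta+X^\dagger\varepsilon$, only the second term involves the errors. We therefore study the *noise components* of prediction and estimation risk,
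$$N_P:=\mathbb E\|\Sigma^{1/2}X^\dagger\varepsilon\|^2,\qquad N_E:=\mathbb E\|X^\dagger\varepsilon\|^2 .$$
The two terms of the decomposition are orthogonal, so estimation risk is always the usual squared bias plus $N_E$. The analogous statement for prediction risk holds if $\mathbb E[\varepsilon\mid X]=0$, or if $\beta$ is centered and independent of $(X,\varepsilon)$. When $\mathbb E[\varepsilon\mid X]=0$, the noise components are exactly the expected conditional variances of Lee and Lee (2023).

Define $s^*>0$, $\alpha\in(0,1)$ and $V$ by
$$\gamma\int\frac{s^*u}{1+s^*u}\,dH(u)=1,\qquad \alpha:=\gamma\int\Big(\frac{s^*u}{1+s^*u}\Big)^2dH(u),\qquad V:=\frac{\alpha}{1-\alpha}.$$
For errors independent of $X$, the trace formula and the white noise limits (Hastie et al., 2022; Lee and Lee, 2023) give
$$N_P\to\sigma^2V,\qquad N_E\to\sigma^2s^* . \tag{2}$$
For $\Sigma=I$, we have $V=s^*=1/(\gamma-1)$.

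By a *peak* we mean a regime in which $V\to\infty$. One occurs as $\gamma\searrow1$, because $\alpha\ge1/\gamma$. Others occur at fixed $\gamma$, for instance when $H$ puts mass $1/\gamma$ at $1$ and its remaining mass at a point tending to zero.

## 3. The Noise Components of Prediction and Estimation Risks

### 3.1. A recursion for both noise components

Let $s_n$ be the positive number for which $B:=(s_n\Sigma)^{-1}$ satisfies $\operatorname{Tr}((B+I)^{-1})=n$. Then $s_n\to s^*$ and $\operatorname{Tr}((B+I)^{-2})/n\to\alpha$. Let $Z_t$ have rows $z_1^\top,\dots,z_t^\top$, and let the columns of $Q_t$ be an orthonormal basis of $\ker Z_t$. Define
$$A_t:=B+(1-t/n)I,\qquad C_t:=Q_t(Q_t^\top A_tQ_t)^{-1}Q_t^\top,$$
$$w_t:=\arg\min\{w^\top A_tw:\ Z_tw=(\varepsilon_1,\dots,\varepsilon_t)^\top\},\qquad M_t:=\|w_t\|^2,\qquad J_t:=w_t^\top A_tw_t .$$
These quantities are $\mathcal F_t$-measurable. Since $w_0=0$ and $w_n=\Sigma^{1/2}X^\dagger\varepsilon$, we have $M_0=J_0=0$ and
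$$N_P=\mathbb E[M_n],\qquad N_E=s_n\mathbb E[J_n].$$

For $\tau\in[0,1]$, put
$$f:=1-\tau,\qquad q(\tau):=\frac1{f+1/V},\qquad\text{so that}\quad \int_\tau^1q=\log(1+fV).$$
We write $U_t\simeq U_t'$ if $U_t-U_t'$ is a martingale difference plus a remainder that tends to zero in $L^1$, uniformly in $t$.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and set $b_t:=\mathbb E[\varepsilon_tz_t\mid\mathcal F_{t-1}]$. Then $\mathbb E\|b_t\|^2\le L_{tt}^2$ and, with $q=q(t/n)$,*
$$n(J_t-J_{t-1})\simeq\varepsilon_t^2-2b_t^\top w_{t-1}, \tag{3}$$
$$n(M_t-M_{t-1})\simeq q\,(\varepsilon_t^2+M_{t-1})+2b_t^\top(C_{t-1}-qI)w_{t-1}. \tag{4}$$

Thus the dependence between errors and regressors enters only through $b_t$, whose size is limited by the Cholesky factor of $\Omega$.

**Remark 3.1.** If $b_t=0$ for all $t$, taking expectations in (3) and (4) gives (2). In particular, the trace formula remains asymptotically valid under arbitrary dependence on *lagged* regressors alone.

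The following errors make $b_t$ parallel to $w_{t-1}$.

**Definition 3.1 (Aligned Errors).** Fix $\lambda\in[-1,1]$, and let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,1)$ and independent of $X$. The *aligned errors of strength $\lambda$* are defined recursively by $\varepsilon_t=\sum_{s\le t}L_{ts}\eta_s$, where
$$\eta_1=\xi_1,\qquad \eta_t=-\lambda\frac{z_t^\top w_{t-1}}{\|w_{t-1}\|}+\sqrt{1-\lambda^2}\,\xi_t\quad(t\ge2).$$

Here $w_{t-1}\ne0$ almost surely, because $z_1^\top w_{t-1}=\varepsilon_1$. Given the past, $\eta_t$ is standard normal, so $\varepsilon\sim\mathcal N(0,\Omega)$ exactly. Replacing $\xi$ by $-\xi$ replaces $\varepsilon$ by $-\varepsilon$, so $\mathbb E[\varepsilon\mid X]=0$. These errors satisfy Assumption 2.2 whenever the $\Omega_{tt}$ are bounded.

### 3.2. The exact range for isotropic features

For $a\in[-1,1]$ and $v\ge0$, define $D_a(v)\ge0$ by
$$\int_0^{D_a(v)}\frac{du}{g_a(u)}=\log(1+v),\qquad g_a(u):=1+2a\sqrt u+u. \tag{5}$$
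The function $D_a(v)$ is continuous and nondecreasing in $a$, and $D_0(v)=v$ recovers the trace formula. Lemma A.1 shows that $D_a(v)/v\to\Phi(a)$ as $v\to\infty$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold with $\Sigma=I$, so that $N_P=N_E=:N$ and $V=1/(\gamma-1)$.*

*(i) For all errors satisfying Assumption 2.2,*
$$\sigma^2D_{-c}(V)\le\liminf_{n\to\infty}N\le\limsup_{n\to\infty}N\le\sigma^2D_c(V).$$

*(ii) For the aligned errors of strength $\lambda$, we have $N\to\sigma^2D_{\lambda c}(V)$. Hence every point of the interval in (i) is attained.*

*Sketch of Proof.* Take $\sigma=1$. When $\Sigma=I$, the vector $w_t$ is orthogonal to $\ker Z_t$, so $C_tw_t=0$. By (4) and the Cauchy–Schwarz inequality, any limit $m(\tau)$ of $\mathbb E[M_{\lfloor n\tau\rfloor}]$ satisfies $qg_{-c}(m)\le m'\le qg_c(m)$. For aligned errors, $m'=qg_{\lambda c}(m)$. Separating variables gives (5). ∎

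Full proofs of all results are in the appendix.

### 3.3. Sharp bounds for anisotropic features

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Then*
$$\Phi(-c)\le\liminf_{n\to\infty}\frac{N_E}{\sigma^2s^*}\le\limsup_{n\to\infty}\frac{N_E}{\sigma^2s^*}\le\Phi(c)$$
*and*
$$\sqrt{\Phi(-c)(1+V)}-3\le\liminf_{n\to\infty}\frac{\sqrt{N_P}}{\sigma}\le\limsup_{n\to\infty}\frac{\sqrt{N_P}}{\sigma}\le\sqrt{\Phi(c)(1+V)} .$$

The function $\Phi$ is continuous and increasing. Therefore $N_E\le e^2\sigma^2s^*+o(1)$ and $N_P\le e^2\sigma^2(1+V)+o(1)$, whatever the condition number of $\Sigma$. The next theorem shows that all four constants $\Phi(\pm c)$ are attained at every peak.

**Theorem 3.4.** *For every $a\in[-1,1]$ and $\delta>0$, there is $V_0$, depending only on $a$ and $\delta$, with the following property. Let Assumptions 2.1 and 2.3 hold with $V\ge V_0$, and let the errors be aligned with strength $\lambda$, where $\lambda c=a$. Then*
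$$\limsup_{n\to\infty}\left(\Big|\frac{N_P}{\sigma^2V}-\Phi(a)\Big|+\Big|\frac{N_E}{\sigma^2s^*}-\Phi(a)\Big|\right)\le\delta .$$

### 3.4. Numerical illustration

The table evaluates (1) for AR(1) errors. It gives the range of the height of a peak, relative to the trace formula.

| $\rho$ | $0$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Smallest ratio $\Phi(-c)$ | $0$ | $0.0001$ | $0.14$ | $0.61$ |
| Largest ratio $\Phi(c)$ | $7.39$ | $6.13$ | $2.96$ | $1.50$ |

Serial correlation narrows the range, because only the unforecastable part of an error can react to the current regressor.

With isotropic features and white errors, the peak can disappear altogether, since $D_{-1}(V)<1$ for all $V$. If $c<1$, then $\Phi(-c)>0$, and no non-anticipating dependence can remove the peak.

## 4. The Worst Case When Only the Trace Is Known

Under independence, it is irrelevant how the total error variance is spread over the sample. Under non-anticipation it is relevant, because later errors can amplify the effect of earlier ones. Dropping Assumption 2.3 costs exactly a logarithmic factor.

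**Theorem 4.1.** *Let Assumption 2.1 hold with $\Sigma=I$. Over all errors satisfying Assumption 2.2 and $\operatorname{Tr}(\Omega)/n\to\sigma^2$, the supremum of $\limsup_nN$ is $\sigma^2V\Lambda$, where $\Lambda>1$ solves*
$$\Lambda-1-\log\Lambda=\log\frac{\gamma}{\gamma-1}.$$

**Remark 4.1.** For comparison, let $\Sigma=I$ and allow anticipation. Take $\varepsilon=\sigma Ru$, where $u$ is a randomly signed unit eigenvector for the smallest eigenvalue of $XX^\top$, and $R^2\sim\chi^2_n$ is independent of everything else. Rotation invariance gives $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and $\mathbb E[\varepsilon\mid X]=0$. The smallest eigenvalue of $XX^\top/n$ tends to $(\sqrt\gamma-1)^2$ (Silverstein, 1985), and its inverse is uniformly integrable by (6) below. Hence $N\to\sigma^2/(\sqrt\gamma-1)^2$.

As $\gamma\searrow1$, the peak therefore has the following heights.

| Errors | Height of the peak |
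|---|---|
| Independent of $X$ | $\sigma^2V$ |
| Non-anticipating and stationary, worst case | $\sim e^2\sigma^2V$ |
| Non-anticipating with given trace, worst case | $\sim\sigma^2V\log V$ |
| Anticipating, as in Remark 4.1 | $\sim4\sigma^2V^2$ |

## Appendix A. Proofs of the results in the main text

By scaling, we take $\sigma=1$. We write $U=O_*(a_n)$ if $\|U\|_{L^k}=O(a_n)$ for every fixed $k$, uniformly in $t$. Relations involving derivatives in $\tau$ hold almost everywhere.

We use two published facts about standard Gaussian matrices. First, for $p-n\ge4$ and $u\ge1$ (Halko et al., 2011, Proposition 10.4),
$$\mathbb P\Big(\|Z_n^\dagger\|\ge\frac{e\sqrt p}{p-n+1}\,u\Big)\le u^{-(p-n)}. \tag{6}$$
In particular, $\sqrt n\,\|Z_n^\dagger\|=O_*(1)$. Second, for a nonempty closed subset $S$ of the unit sphere and standard normal vectors $g\in\mathbb R^t$ and $g'\in\mathbb R^p$ (Gordon, 1988),
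$$\mathbb E\min_{u\in S}\|Z_tu\|\ge\mathbb E\|g\|-\mathbb E\max_{u\in S}u^\top g'. \tag{7}$$

### Proof of Lemma 3.1

*Step 1: preliminary bounds.* The process $\eta:=L^{-1}\varepsilon$ is adapted, $\mathbb E[\eta_t^2]=1$, and $\varepsilon_t-L_{tt}\eta_t$ is $\mathcal F_{t-1}$-measurable. Thus $b_t=L_{tt}\mathbb E[\eta_tz_t\mid\mathcal F_{t-1}]$. The coordinates of $z_t$ are conditionally orthonormal, so Bessel's inequality gives $\mathbb E\|b_t\|^2\le L_{tt}^2$.

The eigenvalues of all $A_t$ lie in a fixed compact subinterval of $(0,\infty)$. The same is then true of the $p-t\ge p-n$ nonzero eigenvalues of $C_t$. Hence $T_{k,t}:=\operatorname{Tr}(C_t^k)/n$ is bounded above and away from zero for each $k$.

Comparing $w_t$ with the feasible point $Z_n^\dagger\varepsilon$ gives $\|w_t\|\le K\|Z_n^\dagger\|\,\|\varepsilon\|$ for a constant $K$. By (6) and Hölder's inequality, $\|w_t\|$ is bounded in $L^3$. For Gaussian errors, it is $O_*(1)$.

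*Step 2: the exact update.* Write $w=w_{t-1}$, $C=C_{t-1}$ and $z=z_t$. First replace $A_{t-1}$ by $A_t=A_{t-1}-I/n$, keeping $t-1$ constraints. This replaces $C$ and $w$ by
$$\tilde C=(I-C/n)^{-1}C,\qquad \tilde w=w+\tilde Cw/n.$$
Indeed, $\tilde w$ is feasible, and $Q_{t-1}^\top A_{t-1}w=0$ implies $Q_{t-1}^\top A_t\tilde w=0$. These two orthogonality relations also give $\tilde w^\top A_t\tilde w=J_{t-1}-w^\top\tilde w/n$.

Now add the $t$-th constraint. With $d:=z^\top\tilde Cz$ and $\tilde\zeta:=\varepsilon_t-z^\top\tilde w$,
$$w_t=\tilde w+\frac{\tilde\zeta}{d}\tilde Cz,\qquad C_t=\tilde C-\frac{\tilde Czz^\top\tilde C}{d},\qquad J_t=J_{t-1}-\frac{w^\top\tilde w}{n}+\frac{\tilde\zeta^2}{d}. \tag{8}$$

*Step 3: the traces.* Abbreviate $T_k=T_{k,t-1}$. Since $z$ is independent of $\tilde C$, we have $z^\top\tilde C^kz/n=T_k+O_*(n^{-1/2})$. Also $n/d=O_*(1)$, because $d$ is at least a constant times a $\chi^2_{p-t+1}$ variable. Finally, $\operatorname{Tr}(\tilde C^k)=\operatorname{Tr}(C^k)+kT_{k+1}+O(1/n)$. Hence (8) gives
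$$n(T_{1,t}-T_1)=T_2(1-1/T_1)+O_*(n^{-1/2}),$$
$$n(T_{2,t}-T_2)=2T_3(1-1/T_1)+T_2^2/T_1^2+O_*(n^{-1/2}).$$
Since $T_{1,0}=1$, the first relation and the discrete Gronwall inequality in $L^k$ give $T_{1,t}=1+O_*(n^{-1/2})$. The second relation then gives $n(1/T_{2,t}-1/T_{2,t-1})=-1+O_*(n^{-1/2})$. Since $1/T_{2,0}\to1/\alpha=1+1/V$, we conclude that
$$n/d-1\to0,\qquad z^\top\tilde C^2z/n-q(t/n)\to0 \tag{9}$$
in every $L^k$, uniformly in $t$.

*Step 4: the increments.* Put $\zeta:=\varepsilon_t-z^\top w$. The variables $\|w\|$, $\zeta$ and $z^\top Cw$ are bounded in $L^3$, and they differ from their tilde versions by $O(1/n)$ in $L^3$. By (8), (9) and Hölder's inequality, up to remainders tending to zero in $L^1$ uniformly in $t$,
$$n(J_t-J_{t-1})=\zeta^2-\|w\|^2,\qquad n(M_t-M_{t-1})=2w^\top Cw+2\zeta\,z^\top Cw+q\zeta^2 .$$
Expand $\zeta$, and replace each term other than those in $\varepsilon_t^2$ by its conditional mean given $\mathcal F_{t-1}$. This changes each side by a martingale difference and yields (3) and (4). ∎

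For Gaussian errors, the same proof shows that these martingale differences, and the left sides of (3) and (4), are $O_*(1)$.

### Three auxiliary lemmas

Put $h_a(m):=\int_0^m du/g_a(u)$, so that $h_a(D_a(v))=\log(1+v)$. For $a>-1$, also put $\psi_a(r):=\sqrt{\Phi(a)}\exp(h_a(r^2)/2)$.

**Lemma A.1.** *(i) For $a>-1$ and $r\ge0$,*
$$0\le\psi_a'(r)=\frac{r\psi_a(r)}{g_a(r^2)}\le1,\qquad r+2a\le\psi_a(r)\le r+\sqrt{\Phi(a)} .$$

*(ii) For $a\in[-1,1]$, we have $D_a(v)/v\to\Phi(a)$ as $v\to\infty$. Moreover, $D_1(v)\le e^2(1+v)$.*

*(iii) Let $u\ge0$ be locally Lipschitz with $u(0)=0$, and let $k\ge0$ be continuous. If $u'\le kg_a(u)$, then $u(\tau)\le D_a(\exp(\int_0^\tau k)-1)$. The same holds with both inequalities reversed.*

*Proof.* Direct integration gives
$$h_a(r^2)=\log g_a(r^2)-2a\int_0^r\frac{ds}{g_a(s^2)},\qquad \log\Phi(a)=2a\int_0^\infty\frac{ds}{g_a(s^2)} .$$
Therefore, as $r\to\infty$,
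$$\psi_a(r)=\sqrt{g_a(r^2)}\,\exp\Big(a\int_r^\infty\frac{ds}{g_a(s^2)}\Big)=r+2a+o(1).$$
Differentiation gives the stated formula for $\psi_a'$, and $\psi_a''(r)=\psi_a(r)/g_a(r^2)^2>0$. So $\psi_a$ is convex with asymptote $r+2a$, which proves (i).

For $a>-1$, part (ii) follows from (i) and $\psi_a(\sqrt{D_a(v)})=\sqrt{\Phi(a)(1+v)}$. For $a=-1$, the integral $h_{-1}$ diverges at $1$, so $D_{-1}<1$.

For (iii), integrate $(h_a(u))'=u'/g_a(u)$. If $a=-1$, this is valid until $u$ first reaches $1$. Under the upper inequality, $h_{-1}(u)$ stays locally bounded, so $u$ never reaches $1$. Under the lower inequality, $u$ is nondecreasing, so the claim is trivial once $u$ reaches $1$. ∎

Define
$$\Gamma(\tau):=\min\Big\{\frac1f,\ \frac{2(1+2V)}{1+2fV}\Big\},\qquad \chi:=(\Gamma-2q)_+ .$$

**Lemma A.2.** *(i) For every $k\ge1$, we have $n^{-1}\sum_t\mathbb E\big[(\|C_t\|-\Gamma(t/n))_+^k\big]\to0$.*

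*(ii) We have $\int_0^1\chi\sqrt{1+fV}\,d\tau\le2$.*

*Proof.* (i) The norms $\|C_t\|$ are uniformly bounded. By bounded convergence, it suffices to show that $\|C_t\|\le\Gamma(\tau)+o_P(1)$ for $t=\lfloor n\tau\rfloor$ and each fixed $\tau\in(0,1)$. The bound $1/f$ follows from $A_t\succeq fI$.

For the other bound, fix $0<y<\tau/(1+\alpha)$ and let
$$S:=\{u:\ \|u\|=1,\ u^\top(B+I/2)u\le y\}.$$
For $b\ge0$, we have $(b+1/2)^{-1}\le(b+1)^{-1}+(b+1)^{-2}$. So, if $S$ is nonempty,
$$\mathbb E\max_{u\in S}u^\top g'\le\sqrt{y\operatorname{Tr}((B+I/2)^{-1})}\le\sqrt{yn(1+\alpha+o(1))}.$$
By (7), $\mathbb E\min_{u\in S}\|Z_tu\|$ is at least a positive constant times $\sqrt n$. The minimum is a $1$-Lipschitz function of $Z_t$, so Gaussian concentration shows that $S\cap\ker Z_t=\emptyset$ with probability tending to one. On that event, $Q_t^\top A_tQ_t\succeq(y+f-1/2)I$. Now let $y\nearrow\tau/(1+\alpha)$, and note that
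$$\frac{\tau}{1+\alpha}+f-\frac12=\frac{1+2fV}{2(1+2V)} .$$

(ii) Put $W:=fV$, so that $q=V/(1+W)$. The two branches of $\Gamma$ give
$$\chi\le\frac{2(1+V+W)}{(1+W)(1+2W)},\qquad \chi\le\frac{(1-W)_+}{f(1+W)} .$$
Hence $\chi\sqrt{1+W}\le\min\{2(1+V),\,(1/f-V)_+\}$. Use the first bound for $f\le f_0:=1/(2+3V)$ and the second for $f>f_0$. With $f_1:=\min\{1,1/V\}$ and $v:=Vf_1$, the integral is at most
$$2(1+V)f_0+\log\frac{f_1}{f_0}-V(f_1-f_0)\le1+\log(2+3v)-v\le\frac23+\log3<2. \qquad ∎$$

In the next lemma, sequences indexed by $t$ are viewed as functions of $\tau=t/n$ by linear interpolation.

**Lemma A.3.** *Let Assumptions 2.1–2.3 hold.*

*(i) The functions $(\mathbb E[M_t],\mathbb E[J_t])$ are precompact in the uniform norm. Every limit $(m,j)$ is Lipschitz, vanishes at $0$, and satisfies $0\le fm\le j$ and*
$$|j'-1|\le2c\sqrt m,\qquad |m'-q(1+m)|\le2c(q+\chi)\sqrt m. \tag{10}$$
*If $\Sigma=I$, then $\chi$ can be replaced by $0$.*

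*(ii) For aligned errors with $a=\lambda c$, the processes $(M_t,J_t)$ are tight, and $M_n$ and $J_n$ are uniformly integrable. Almost surely, every limit in law $(M,J)$ is Lipschitz, vanishes at $0$, and satisfies $0\le fM\le J$ and*
$$J'=1+2a\sqrt M,\qquad M'=qg_a(M)-2a\kappa,\qquad 0\le\kappa\le\sqrt M\min\Big\{\Gamma,\frac{J-fM}{fJ}\Big\} \tag{11}$$
*for some measurable function $\kappa$. The last bound is read as $0$ when $J=0$. If $\Sigma=I$, then $\kappa=0$.*

*Proof.* (i) Take expectations in Lemma 3.1. The expected increments are $O(1/n)$, which gives precompactness and Lipschitz limits. The inequality $fm\le j$ follows from $B\succeq0$. Next,
$$\mathbb E\big[\|b_t\|\,\|w_{t-1}\|\big]\le L_{tt}\sqrt{\mathbb E[M_{t-1}]},\qquad \|C_{t-1}-qI\|\le q+\chi+(\|C_{t-1}\|-\Gamma)_+ .$$
The contribution of $(\|C_{t-1}\|-\Gamma)_+$ to (4) vanishes on average over $t$, by Lemma A.2(i) and Hölder's inequality with exponents $2,3,6$.

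By Assumption 2.3, the measures $n^{-1}\sum_t\Omega_{tt}\delta_{t/n}$ and $n^{-1}\sum_tL_{tt}\delta_{t/n}$ converge weakly to $d\tau$ and $c\,d\tau$. Summing over $t/n$ in an arbitrary interval and passing to the limit gives (10). If $\Sigma=I$, then $C_tw_t=0$, so the term $\chi$ does not arise.

(ii) For $t\ge2$, we have $b_t=-\lambda L_{tt}w_{t-1}/\|w_{t-1}\|$. Put $\kappa_t:=w_t^\top C_tw_t/\|w_t\|$ and $\kappa_0:=0$. Lemma 3.1 becomes
$$n(J_t-J_{t-1})\simeq\varepsilon_t^2+2\lambda L_{tt}\sqrt{M_{t-1}},$$
$$n(M_t-M_{t-1})\simeq q\big(\varepsilon_t^2+2\lambda L_{tt}\sqrt{M_{t-1}}+M_{t-1}\big)-2\lambda L_{tt}\kappa_{t-1}.$$

The increments of $M_t$, $J_t$ and $S_t:=n^{-1}\sum_{s\le t}L_{ss}\kappa_{s-1}$ are $O_*(1/n)$. This gives joint tightness, by Kolmogorov's criterion, and uniform integrability. After summation and division by $n$, the remainders vanish uniformly in probability. So do the martingale terms, by Doob's inequality. Moreover, $n^{-1}\sum_{t\le n\tau}\varepsilon_t^2\to\tau$ in probability, since its variance is at most $2\operatorname{Tr}(\Omega^2)/n^2$. Passing to the limit as in (i) gives the integrated form of the two equations in (11), with $\lambda\,dS$ in place of $a\kappa\,d\tau$.

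It remains to bound $dS$. Clearly $0\le\kappa_t\le\|C_t\|\sqrt{M_t}$. Also, $A_t^{1/2}C_tA_t^{1/2}$ is the orthogonal projection onto $A_t^{1/2}\ker Z_t$, and this subspace is orthogonal to $A_t^{1/2}w_t$. Hence, for $0<t<n$ and $f=1-t/n$,
$$C_t+\frac{w_tw_t^\top}{J_t}\preceq A_t^{-1}\preceq\frac1fI,\qquad\text{so}\qquad \kappa_t\le\sqrt{M_t}\,\frac{J_t-fM_t}{fJ_t}.$$
The last expression is continuous on $\{f>0,\ 0\le fM\le J\}$. Together with Lemma A.2(i), these bounds show that $dS=c\kappa\,d\tau$ with $\kappa$ as in (11). If $\Sigma=I$, then $\kappa_t=0$ for all $t$. ∎

### Proof of Theorem 3.2

By Lemma A.3(i), every limit $m$ satisfies $qg_{-c}(m)\le m'\le qg_c(m)$. Since $\int_0^1q=\log(1+V)$, Lemma A.1(iii) gives $D_{-c}(V)\le m(1)\le D_c(V)$.

For aligned errors, Lemma A.3(ii) gives $M'=qg_{\lambda c}(M)$. Thus $M(1)=D_{\lambda c}(V)$ for every limit in law, and uniform integrability gives convergence of $N=\mathbb E[M_n]$. ∎

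### Proof of Theorem 3.3

Let $(m,j)$ be any limit in Lemma A.3(i).

*Estimation risk.* On $[0,1)$, put $u:=j/f\ge m$. Then $u'=(j'+u)/f$, so (10) gives $g_{-c}(u)/f\le u'\le g_c(u)/f$. By Lemma A.1(iii),
$$fD_{-c}(\tau/f)\le j(\tau)\le fD_c(\tau/f). \tag{12}$$
Letting $\tau\nearrow1$ and using Lemma A.1(ii) gives $\Phi(-c)\le j(1)\le\Phi(c)$.

*Prediction risk.* The function $Y:=\psi_c(\sqrt m)=\sqrt{\Phi(c)}\,e^{h_c(m)/2}$ is Lipschitz. By (10) and Lemma A.1(i),
$$Y'=\frac{Ym'}{2g_c(m)}\le\frac q2Y+c\chi\,\psi_c'(\sqrt m)\le\frac q2Y+c\chi .$$
Integrating and applying Lemmas A.1(i) and A.2(ii), we obtain
$$\sqrt{m(1)}+2c\le Y(1)\le\sqrt{\Phi(c)(1+V)}+c\int_0^1\chi\sqrt{1+fV}\,d\tau\le\sqrt{\Phi(c)(1+V)}+2c .$$
This is the upper bound.

The lower bound is trivial if $c=1$. If $c<1$, the same calculation with $Y:=\psi_{-c}(\sqrt m)$ gives $Y'\ge qY/2-c\chi$. Since $\Phi(-c)\le1$,
$$\sqrt{m(1)}+1\ge Y(1)\ge\sqrt{\Phi(-c)(1+V)}-2. \qquad ∎$$

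### Proof of Theorem 3.4

The system (11) involves no parameters other than $a$ and $V$. By Lemma A.3(ii), it suffices to prove a deterministic statement: for fixed $a$ and any sequence of solutions of (11) with $V\to\infty$,
$$J(1)\to\Phi(a)\qquad\text{and}\qquad M(1)/V\to\Phi(a).$$

*Step 1: bounds that do not depend on $V$.* Since $J'\le1+2\sqrt{J/f}$, the argument for (12) gives $J\le fD_1(\tau/f)\le e^2$. Hence $M\le e^2/f$ and $g_a(M)\le(1+e)^2/f\le14/f$.

*Step 2: the gap $G:=J-fM$ vanishes.* From (11) and $1-fq=1/(1+fV)$,
$$G'=\frac{g_a(M)}{1+fV}+2af\kappa .$$
If $a\le0$, the last term is nonpositive. If $a>0$, then $J\ge\tau$, so $f\kappa\le\sqrt M\,G/J\le G/\sqrt{f\tau}$. In both cases,
$$G'\le\frac{14}{Vf^2}+\frac{2G}{\sqrt{\tau(1-\tau)}} .$$
Since $\int_0^1d\tau/\sqrt{\tau(1-\tau)}=\pi$, Gronwall's inequality gives $G\le14e^{2\pi}/(Vf)$.

*Step 3: estimation risk.* The integrable bound $|J'|\le1+2e/\sqrt f$ makes the functions $J$ equicontinuous on $[0,1]$. Let $J_\infty$ be a subsequential limit. By Step 2, $M=(J-G)/f\to J_\infty/f$ on $[0,1)$. Dominated convergence gives $J_\infty'=1+2a\sqrt{J_\infty/f}$. Thus $u:=J_\infty/f$ solves $u'=g_a(u)/f$. By Lemma A.1, $J_\infty=fD_a(\tau/f)$ and $J_\infty(1)=\Phi(a)$.

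*Step 4: prediction risk.* Since $(1/q)'=-1$, (11) gives $(M/q)'=J'-2a\kappa/q$. As $q(1)=V$,
$$\frac{M(1)}V=J(1)-2a\int_0^1\frac\kappa q\,d\tau .$$
For $V\ge1$, we have $\Gamma/q\le6$ and $1/q\le2$. The two bounds on $\kappa$, together with $fM\le J$ and $G\le J$, then give
$$\frac\kappa q\le\frac{6e}{\sqrt f},\qquad \frac\kappa q\le\frac{2\sqrt G}{f^{3/2}} .$$
The first bound is integrable, and the second tends to zero for each $\tau<1$. So the integral tends to zero. ∎

### Proof of Theorem 4.1

Define $\ell(\tau)\ge1$ by $\ell-1-\log\ell=\int_0^\tau q$. Then $\ell(0)=1$, $\ell(1)=\Lambda$, and $\ell'=q\ell/(\ell-1)$ for $\tau>0$. Since $q'=q^2$,
$$\frac{(q\ell)'}{q\ell}=\frac{q\ell}{\ell-1}. \tag{13}$$

*Upper bound.* Lemma 3.1 does not use Assumption 2.3. Pass to a subsequence along which $\mathbb E[M_t]$ converges uniformly to $m$ and $n^{-1}\sum_t\Omega_{tt}\delta_{t/n}$ converges weakly to $\omega\,d\tau$. Here $\omega$ is bounded and $\int_0^1\omega=1$. In (4), use $C_{t-1}w_{t-1}=0$ and
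$$2\big|\mathbb E[b_t^\top w_{t-1}]\big|\le(\ell-1)\Omega_{tt}+\frac{\mathbb E[M_{t-1}]}{\ell-1}.$$
On $(0,1]$, this gives
$$m'\le q\ell\,\omega+\frac{q\ell}{\ell-1}\,m. \tag{14}$$
By (13), $(m/(q\ell))'\le\omega$. Hence $m(1)\le V\Lambda$.

*Lower bound.* Let $\omega$ be piecewise continuous, bounded, and bounded away from zero. Take aligned errors of strength $1$ with $\Omega=\operatorname{diag}(\omega(t/n))$. The proof of Lemma A.3(ii) applies with limiting measures $\omega\,d\tau$ and $\sqrt\omega\,d\tau$, and gives
$$M'=q\,(\sqrt\omega+\sqrt M)^2,\qquad M(0)=0. \tag{15}$$

Fix $\delta\in(0,1)$ and set $\omega=1$ on $[0,\delta]$. Then (15) has a unique solution: on $[0,\delta]$ by Lemma A.1(iii), and afterwards because $M>0$ makes the equation locally Lipschitz. In particular, $N\to M(1)$.

On $(\delta,1]$, let $M$ solve the linear equation $M'=q\ell^2M/(\ell-1)^2$, and define $\omega:=M/(\ell-1)^2$. This pair satisfies (15), and it satisfies (14) with equality. Hence $U:=M/(q\ell)$ satisfies $U'=\omega=U\ell'/(\ell-1)$ on $(\delta,1]$. It follows that
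$$\frac{U(\delta)}{U(1)}=\frac{\ell(\delta)-1}{\Lambda-1}\to0\qquad(\delta\searrow0).$$
Also $M(\delta)\ge q(0)\delta$, so $\delta=O(U(\delta))$. Therefore
$$\frac{\lim_nN}{\lim_n\operatorname{Tr}(\Omega)/n}=\frac{M(1)}{\int_0^1\omega}=\frac{V\Lambda\,U(1)}{\delta+U(1)-U(\delta)}\to V\Lambda\qquad(\delta\searrow0).$$
Rescaling the errors to have $\operatorname{Tr}(\Omega)/n\to\sigma^2$ leaves this ratio unchanged. ∎
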